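# Many-body quantum measure transport: universality and dimension-independent sampling time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum particle guided by a designed potential can sample a distribution on physical space. A system of $N$ particles could sample $N$ variables at once, but an experiment controls only one potential, felt alike by every particle, while the interaction is fixed. Here we show that this is enough. For every non-constant pair interaction in a class that includes the Coulomb force, one-body potentials approximate every $N$-body unitary that commutes with particle exchange. They do so in arbitrarily short time exactly when the interaction is unbounded. In particular, the many-electron Schrödinger equation is small-time approximately controllable by its external potential within each spin sector. For regular bounded interactions, we determine the optimal sampling time up to constant factors. The hardest joint distribution of $N$ variables with $q$ values each takes time of order $\log q$, independently of $N$.

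---

Sampling from high-dimensional distributions is a basic task in statistics, physics and generative modelling. Savinson *et al.* [1] proposed to perform it by quantum measure transport (QMT), in which a potential steers a wavefunction and a position measurement returns a sample. They proved that one particle can approximate any distribution on physical space. For higher dimensions they use a sequence of evolutions, recomputing the potential digitally after each measurement. Their outlook suggests that entangled or interacting particles might instead sample several variables in one pass.

The single-particle theory does not establish this. Applied to $N$ particles, the construction of ref. [1] needs an arbitrary potential on the configuration space $\mathbb R^{dN}$. The small-time controllability method of Beauchard and Pozzoli [2] likewise starts from control of all phases on that space. For one-body potentials, time-dependent density functional theory prescribes the one-particle density [3], but not the joint density. Universality of a fixed interaction is known for qubits [4], for finitely many bosonic or fermionic modes [5] and for lattice models [6,7]. Those results do not cover continuum particles with a singular interaction that is never switched off, and they do not determine the time required.

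Here we prove that many-body QMT is universal, and we find its optimal duration. This duration depends on the resolution of each variable but not on the number of variables.

## Principles of many-body measure transport

We consider $N\ge2$ identical particles in $\mathbb R^d$, governed by

$$
i\partial_t\Psi=\Big[H_0+\sum_{j=1}^N V(x_j,t)\Big]\Psi,\qquad H_0=\sum_{j=1}^N\big(-\Delta_j+V_0(x_j)\big)+\sum_{i<j}w(x_i-x_j). \tag{1}
$$

The background $V_0$ and the even interaction $w$ are fixed real functions in $L^p+L^\infty$, where $1\le p<\infty$ and $p>d/2$. This includes atoms and molecules with clamped nuclei. The only control is $V$, which is smooth and compactly supported in $x$ (Methods). We write $\operatorname{osc}w=\operatorname{ess\,sup}w-\operatorname{ess\,inf}w\in[0,\infty]$.

Every propagator of equation (1) lies in the group $\mathcal U_N$ of unitaries on $L^2(\mathbb R^{dN})$ that commute with permutations of the particles. Up to approximation, this is the only constraint.

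**Theorem 1 (Universality).** *The propagators of equation (1) are dense in $\mathcal U_N$, in the strong operator topology, if and only if $\operatorname{osc}w>0$. The propagators of duration $T$ are dense for every $T>0$ if and only if $\operatorname{osc}w=\infty$.*

Any bosonic or fermionic state can therefore be steered arbitrarily close to any other of the same statistics. Any symmetric probability density $\rho$ on $\mathbb R^{dN}$ can be approximated in $L^1$: take the target state $\sqrt\rho$, multiplied for fermions by an antisymmetric sign.

For electrons with spin, Schur–Weyl duality shows that $\mathcal U_N$ acts as the full unitary group on each sector of fixed total spin and spin projection. Any two $N$-electron states in one such sector are thus approximately connected in any prescribed time. The small-time result also holds for one-dimensional bosons with contact interactions (Remark 1).

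The proof uses phase kicks and short flights to generate every one-body unitary in negligible time (Supplementary Note 1). Each particle then carries an arbitrarily large memory in its own motion. Randomized Zeno control [8,9] reduces $w$ to a collective Ising coupling between these memories, and random labels make the particles individually addressable (Supplementary Note 2).

## High-dimensional sampling in a single pass

Let $[q]=\{1,\dots,q\}$ with $q\ge2$. Fix disjoint detector cells $C_{j,a}\subset\mathbb R^d$ of positive measure, for $j\in[N]$ and $a\in[q]$. A measurement of all positions returns $y\in[q]^N$ if each cell $C_{j,y_j}$ contains one particle, and returns a failure symbol otherwise. The target law on $[q]^N$ need not be symmetric. It may be any distribution on $[0,1]^N$, resolved to $1/q$ in each coordinate.

For a given initial state, let $T_*(N,q,\epsilon)$ be the infimum of the times $T$ such that every target is reproduced, within total variation distance $\epsilon$, by some control of duration at most $T$.

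**Theorem 2 (Optimal sampling time).** *There are absolute constants $c,C>0$, and constants $C_\epsilon$ depending only on $\epsilon>0$, with the following properties.*

*(a) If $\operatorname{osc}w>0$, then for every initial state and all $N,q\ge2$,*

$$
T_*(N,q,\epsilon)\le\frac{C\log q+C_\epsilon}{\operatorname{osc}w}.
$$

*(b) Suppose that $w(x)=\int e^{i\xi\cdot x}\mu(d\xi)$ with $\|w\|_A:=|\mu|(\mathbb R^d)<\infty$. Suppose that the initial state is bosonic or fermionic and is built from at most $N$ orbitals. If $\epsilon\le1/10$ and $q^N\ge C$, then*

$$
T_*(N,q,\epsilon)\ge\frac{c\log q}{\|w\|_A}.
$$

Part (b) covers a condensate, a Slater determinant and an array with one atom per trap. For a continuous positive-definite interaction that vanishes at infinity, such as a Gaussian or softened Coulomb potential, $\|w\|_A=w(0)\le\operatorname{osc}w$. At fixed accuracy the two bounds then give

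$$
T_*\asymp\frac{\log q}{w(0)},\qquad\text{uniformly in }N.
$$

In the optimal protocol, one particle draws the whole sample and transmits it to the others. This requires a rate of order $N$ bits per unit time, although each pair interaction has strength of order one. With bounded all-to-all couplings, even one bit takes time of order at least $(\log N)/N$ [10], a limit that Yin has approached using squeezing [11]. We transmit order $\log N$ bits in that time (Supplementary Note 3). The construction combines a spin-squeezing echo [12,13] with a chaotic collective amplifier, related to the analog codes of Chen and Wornell [14].

The lower bound is a counting argument in the spirit of ref. [16]. The controls are unbounded and cannot be counted directly. We instead bound the number of occupied orbitals through the sum of Schmidt coefficients, a quantity also used in communication complexity [17] (Supplementary Note 4).

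## Discussion and outlook

A fixed pair interaction removes the need for intermediate measurements and digital feedback in QMT. One preprogrammed potential samples all variables together, and adding variables does not lengthen the evolution.

Time is the only resource that we bound. The potentials may be very strong, finely structured and rapidly varying. Some such cost is unavoidable, since describing a general target takes order $q^N$ bits. The results are approximate, and for bounded $V_0$ and $w$ exact controllability of states is excluded by Lampart's theorem [18]. It remains open how time trades against the strength and resolution of the potential for structured targets.

## Methods

**Controls.** Let $\mathfrak h=L^2(\mathbb R^d)$. The operator $H_0$ is defined by its quadratic form on $H^1(\mathbb R^{dN})$. A control is piecewise constant in time, with values in $C_c^\infty(\mathbb R^d;\mathbb R)$. By Duhamel's formula it can be smoothed in time with an arbitrarily small change of the propagator.

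**Cost.** An isometry defined on a finite-dimensional subspace of $\mathfrak h^{\otimes N}$ *costs at most $T$* if, for every $\eta>0$, some propagator of duration at most $T+\eta$ is within $\eta$ of it on that subspace. A unitary costs at most $T$ if all its finite-dimensional restrictions do. Costs are subadditive under composition, and a cost bound passes to strong limits. An operation of cost zero is *free*.

**Registers.** Lemma 2 shows that $u^{\otimes N}$ is free for every unitary $u$ on $\mathfrak h$. We call these operations *local*. We may therefore identify a finite-dimensional subspace of $\mathfrak h$ with a tensor product of registers, and give every particle fresh registers in a common initial state. A local operation may be conditioned on the particle's own registers. Classical computations are performed reversibly, with the result written into a fresh register.

## Supplementary Note 1. One-body unitaries take no time

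This note shows that all one-body unitaries are free, even when $w$ and $V_0$ are singular. The kicks create arbitrarily high velocities, so we first need a short-time estimate in operator norm. It follows the smooth-perturbation method of ref. [19].

**Lemma 1 (Short flights).** *With $\Delta=\sum_j\Delta_j$, we have $\|e^{-itH_0}-e^{it\Delta}\|\to0$ as $t\downarrow0$.*

*Proof.* Write the total potential as a finite sum $\sum_\alpha v_\alpha$. Each term is either bounded or an $L^p$ function of one variable $x_j$ or $x_i-x_j$. Assume first that the $L^p$ terms are also bounded. Set $A\Psi=(|v_\alpha|^{1/2}\Psi)_\alpha$, so that the potential is $A^*JA$ with $\|J\|\le1$.

Let $r=4p/d>2$. The Strichartz estimate [20] states that free evolution maps $L^2(\mathbb R^d)$ boundedly into $L^r_tL_x^{2p/(p-1)}$. Apply it in the variable of $v_\alpha$, after an orthogonal change of coordinates. Hölder's and Minkowski's inequalities give

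$$
\|Ae^{is\Delta}\Psi\|_{L^r([0,1];L^2)}\le C\|\Psi\|.
$$

Here $C$ depends on the $L^p$ terms only through their $L^p$ norms.

By duality, $F\mapsto\int_0^1Ae^{i(s-s')\Delta}A^*F(s')\,ds'$ is bounded from $L^{r'}L^2$ to $L^rL^2$. Since $r'<r$, the Christ–Kiselev lemma [21] gives the same conclusion for the integral over $s'<s$.

For a unit vector $\Psi$, put $m=\|Ae^{-isH_0}\Psi\|_{L^r([0,t];L^2)}$. Duhamel's formula and Hölder's inequality in time yield

$$
m\le C+Ct^{1-2/r}m,\qquad \|(e^{-itH_0}-e^{it\Delta})\Psi\|\le Ct^{1-2/r}m.
$$

The operator norm is therefore $O(t^{1-2/r})$. For general $v_\alpha$, truncate. The truncated potentials converge in norm as maps $H^1\to H^{-1}$, so the propagators converge strongly and the bound persists. ∎

**Lemma 2 (Local operations).** *For every unitary $u$ on $\mathfrak h$, the operator $u^{\otimes N}$ is free.*

*Proof.* Let $\mathcal G$ be the set of unitaries $u$ with this property. It is closed under products and under strong limits within the unitary group.

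For real $g\in C_c^\infty$, apply $V=g/t$ for time $t$. The propagator is $\exp[-i(tH_0+\sum_jg(x_j))]$. Its Dyson series in $g$ shows that it tends strongly to $(e^{-ig})^{\otimes N}$ as $t\to0$. By almost-everywhere approximation, $\mathcal G$ contains multiplication by every measurable unimodular function.

Up to such multiplications on both sides, the one-body flight $e^{it\Delta}$ equals

$$
\mathcal F_tf(x)=(4\pi t)^{-d/2}\int e^{-ix\cdot y/2t}f(y)\,dy.
$$

For unimodular $b$ and every $t>0$, we have $\mathcal F_t\,b(x/2t)\,\mathcal F_t=\mathcal P\,b(-i\nabla)$, where $\mathcal P$ is parity. Letting $t\to0$ and using Lemma 1 gives $\mathcal P\,b(-i\nabla)\in\mathcal G$. The case $b=1$ gives $\mathcal P\in\mathcal G$, and hence $b(-i\nabla)\in\mathcal G$.

Let $\mathfrak g$ be the set of bounded self-adjoint $B$ with $e^{isB}\in\mathcal G$ for all real $s$. By the Lie product formulas, it is a real vector space closed under $i[\cdot,\cdot]$. Fix a cubic grid, and let $E_{kl}$ restrict a function to cube $l$ and translate it to cube $k$. Then $E_{kk}\in\mathfrak g$.

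For $k\ne l$, let $B$ be the sum of the translation taking cube $l$ to cube $k$ and its inverse. This is a real Fourier multiplier, so $B\in\mathfrak g$. Moreover,

$$
[E_{kk},[E_{ll},B]]=-(E_{kl}+E_{lk}).
$$

One more commutator gives $i(E_{kl}-E_{lk})\in\mathfrak g$. Thus $\mathcal G$ realizes every unitary matrix on the step functions of any finite set of cubes. Any two finite orthonormal families can be approximated by orthonormal step functions on a common grid. So $\mathcal G$ is strongly dense, and it is closed. ∎

## Supplementary Note 2. Effective interaction and universality

This note extracts a standard gate from the interaction and proves Theorem 1. Here and in Note 3, fix a finite number $\kappa$ with $0<\kappa<\operatorname{osc}w$.

### 2.1 A collective Ising gate

**Lemma 3 (Effective interaction).** *There is a sign $\varsigma\in\{\pm1\}$ with the following property. Let $\mathcal K\subset\mathfrak h$ be finite-dimensional, let $R$ be a self-adjoint unitary on $\mathcal K$, and let $t\ge0$. Then $\exp[-i\varsigma t(\sum_jR^{(j)})^2]$ on $\mathcal K^{\otimes N}$ costs at most $8t/\kappa$.*

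*Proof.* Choose nonzero Lebesgue points $z',z''$ of $w$ with $|w(z')-w(z'')|>\kappa$. Let $\chi$ be a real smooth bump with $\|\chi\|_2=1$, and set

$$
\bar w(z)=\iint w(x-y+z)\chi(x)^2\chi(y)^2\,dx\,dy.
$$

After rescaling $\chi$ to a small enough ball about the origin, $|\bar w(z')-\bar w(z'')|>\kappa$. For one choice $z\in\{z',z''\}$, the number $\gamma=\bar w(0)-\bar w(z)$ then satisfies $|\gamma|>\kappa/2$. Let $\varsigma$ be its sign.

Diagonalize $R$, with eigenvalues $r_a=\pm1$. Put $z_a=0$ if $r_a=1$ and $z_a=z$ otherwise. For a fixed unit vector $e$, define

$$
\phi_a(x)=\chi(x-z_a)\exp(i\Lambda2^a\,e\cdot x).
$$

As $\Lambda\to\infty$, the Riemann–Lebesgue lemma shows that the Gram matrix of the $\phi_a$ tends to the identity. It also shows that $\langle\phi_a\otimes\phi_b,w\,\phi_{a'}\otimes\phi_{b'}\rangle\to0$ unless $(a,b)=(a',b')$. The diagonal elements are

$$
\bar w(z_a-z_b)=\tfrac12\big(\bar w(0)+\bar w(z)\big)+\tfrac\gamma2r_ar_b.
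$$

By Lemma 2, we may take the eigenbasis of $R$ to be the Gram–Schmidt orthonormalization of the $\phi_a$. The compression $W$ of the total interaction to $\mathcal K^{\otimes N}$ is then

$$
W=\tfrac\gamma4\Big(\sum_jR^{(j)}\Big)^2+\text{constant}+o(1)\qquad(\Lambda\to\infty).
$$

Global phases are free. It therefore suffices to show, for fixed $\Lambda$, that $G=e^{-iTW}$ costs at most $T$.

Let $\Pi$ project onto $\mathcal K$, and put $\Pi_N=\Pi^{\otimes N}$. Let $h$ be the form compression of $-\Delta+V_0$ to $\mathcal K$, extended by zero. Since $\mathcal K^{\otimes N}$ lies in the form domain of $H_0$, the spectral theorem gives

$$
F(s):=\Pi_N(e^{ish})^{\otimes N}e^{-isH_0}\Pi_N=\Pi_N-isW+o(s).
$$

Hence $F(T/k)^k\to G$ on $\mathcal K^{\otimes N}$.

The projection $\Pi_N$ is the average over $\theta\in[0,2\pi]$ of the free unitaries $(\Pi+e^{i\theta}(1-\Pi))^{\otimes N}$. Choosing an independent angle at each step gives $F(T/k)^k=\mathbb E[U_k]\Pi_N$, where every value of the random unitary $U_k$ costs at most $T$. In Hilbert–Schmidt norm,

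$$
\mathbb E\|U_k\Pi_N-G\Pi_N\|_{\rm HS}^2=2\operatorname{Re}\operatorname{tr}\big(\Pi_N-G^*F(T/k)^k\big)\longrightarrow0.
$$

Some values of $U_k$ therefore converge to $G$ on $\mathcal K^{\otimes N}$. ∎

### 2.2 Addressing identical particles

Give each particle a label register $\mathbb C^L$ in the uniform superposition. The component in which two labels coincide has squared norm at most $\binom N2/L$. We count this component as an error and work on the sector of distinct labels $(l_1,\dots,l_N)$. All gates below preserve the labels.

**Lemma 4 (Addressed gates).** *Let $A_1,\dots,A_L$ be self-adjoint contractions on the remaining registers of one particle. On the sector of distinct labels, $\exp[-i\varsigma t(\sum_jA_{l_j}^{(j)})^2]$ costs at most $8t/\kappa$ for $t\ge0$.*

*Proof.* Write $A_l=\mathbb E R_l$, where the $R_l$ are independent random sign matrices, each diagonal in an eigenbasis of $A_l$. For distinct labels,

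$$
\mathbb E\Big(\sum_jR_{l_j}^{(j)}\Big)^2=\Big(\sum_jA_{l_j}^{(j)}\Big)^2+\sum_j\big(1-A_{l_j}^2\big)^{(j)}.
$$

All these operators commute. Apply Lemma 3 to each value of $R=\sum_l|l\rangle\langle l|\otimes R_l$, with $t$ multiplied by the probability of that value. Then cancel the last sum by a local operation. ∎

Take $A_l=0$ except for two labels $a$ and $b$, and cancel the two squares locally. Since the sign of $A_a$ is at our disposal, we obtain a *pair gate*. It applies $e^{-iA\otimes B}$ to the particles labelled $a$ and $b$ if both labels are present, and does nothing otherwise. Here $A$ and $B$ are arbitrary self-adjoint operators, and the cost is at most $4\|A\|\|B\|/\kappa$. A controlled-NOT gate costs at most $4\pi/\kappa$.

With $A=1$, a pair gate can increment a cyclic counter on particle $b$ exactly when label $a$ is present. Doing this for all $a<b$ gives each particle its *rank* in $[N]$, the position of its label in increasing order. This procedure and its inverse each cost $O(L^2/\kappa)$. The ranks can then serve as labels.

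### 2.3 Proof of Theorem 1

Let $\operatorname{osc}w>0$ and $U\in\mathcal U_N$. Write $U=e^{iB}$, where $B$ is bounded, self-adjoint and commutes with permutations. As finite-dimensional subspaces $\mathcal K_0$ increase to $\mathfrak h$, the compressions of $B$ to $\mathcal K_0^{\otimes N}$ converge strongly to $B$. Their exponentials converge strongly to $U$. It therefore suffices to approximate a permutation-invariant unitary $G$ on $\mathcal K_0^{\otimes N}$, with $\dim\mathcal K_0$ a power of two.

Regard $\mathcal K_0$ as a data register of qubits, and proceed as follows.

1. Append labels and compute the ranks.
2. Using three controlled-NOT gates per qubit, swap the data of the particle of rank $k$ into a fresh $k$-th slot of the particle of rank 1. For $k=1$ this swap is local.
3. Apply $G$ to these $N$ slots. This is a local operation, conditioned on rank 1.
4. Undo the swaps, the ranking and the preparation of the labels.

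For each tuple of distinct labels, the data undergo $G$ conjugated by a permutation, which equals $G$. The error is thus at most $2(\binom N2/L)^{1/2}$, and $L$ is arbitrary. This proves density.

For fixed $G$ and $L$, the cost is at most a constant divided by $\kappa$. If $\operatorname{osc}w=\infty$, we may let $\kappa\to\infty$, so every element of $\mathcal U_N$ is free. To obtain duration exactly $T$, approximate $Ue^{iTH_0}$ in a small time $T'$, and precede this by uncontrolled evolution for time $T-T'$.

Conversely, let $w$ be bounded. By Duhamel's formula, a propagator of duration $T$ is within $\binom N2T\operatorname{osc}w$ in norm of some $u^{\otimes N}$. For orthonormal $\phi$ and $\phi'$, the state $(\phi^{\otimes N}+\phi'^{\otimes N})/\sqrt2$ has overlap at most $1/\sqrt2$ with every product state. It cannot be approached from $\phi^{\otimes N}$ when $T\operatorname{osc}w$ is small. This proves both necessity statements. ∎

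**Remark 1 (Contact interactions).** Let $d=1$ and $w=g\delta_0$ with $g\ne0$, and restrict to bosons. Lemma 1 still holds, because mollifications of $w$ are bounded in $L^1$ and converge as maps $H^1\to H^{-1}$.

In Lemma 3, choose $\chi$ and $z$ so that the two bumps have disjoint supports. The sum $2^a+2^b$ determines $\{a,b\}$. The limiting matrix element is therefore $g\int\chi^4$ when $\{a,b\}=\{a',b'\}$ and $z_a=z_b$, and zero otherwise. On bosonic states with distinct labels, and in an eigenbasis of $R$ with definite labels, this gives the same $W$ with $\gamma=2g\int\chi^4$. Narrow bumps make $|\gamma|$ arbitrarily large. So Lemma 4 holds for every $\kappa$, and every unitary of the bosonic space is free.

## Supplementary Note 3. Sampling in dimension-independent time

This note proves Theorem 2(a). We work on the sector of distinct labels. Set $\delta=1/30$. Constants are absolute unless indicated, and $N$ exceeds an absolute constant $N_0$ until Section 3.5.

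### 3.1 Collective spins

A *layer* consists of one qubit from each particle, initially all spin-up. Let $S_x,S_y,S_z$ be the sums of the Pauli matrices over a layer, and let primes denote a second layer. Lemma 4 supplies squares with only one sign. The Casimir identity supplies the other.

**Lemma 5 (Collective gates).** *Let $t\in\mathbb R$. On states in which each layer involved is permutation-symmetric, the operators $e^{-itS_\alpha S'_\beta}$ and $e^{-it(S_xS_y+S_yS_x)}$ agree with unitaries on these layers of cost at most $C|t|/\kappa$.*

*Proof.* On a symmetric layer, $S_x^2+S_y^2+S_z^2=N(N+2)$. Hence

$$
\begin{aligned}
\pm2S_zS_y'&=(S_z\pm S_y')^2+S_x^2+S_y^2+S_x'^2+S_z'^2-2N(N+2),\\
\pm(S_xS_y+S_yS_x)&=(S_x\pm S_y)^2+S_z^2-N(N+2).
\end{aligned}
$$

Every square on the right preserves the symmetric subspaces. Apply Lemma 4 and the Lie product formula. Other axes follow by local rotations. ∎

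### 3.2 A chaotic amplifier

The next lemma lets every particle learn order $\log N$ digits of a collective spin.

**Lemma 6 (Reading a collective spin).** *There is a constant $\lambda\ge4$ with the following property. Let $S$ be a spin component of a symmetric layer. There is a circuit $\mathcal R$ on this layer and on fresh layers that commutes with $S$ and keeps all layers symmetric. On symmetric layers, $\mathcal R$ and $\mathcal R^{-1}$ cost at most $C\log N/(\kappa N)$. If $S/N$ has a definite value $s$ with $|s|\le1/\lambda$, each particle can compute, from its own bits in the fresh layers, an estimate $\hat s$ with*

$$
\mathbb P\big(|\hat s-s|>N^{-1/2+\delta}\big)\le CN^{-\delta/4}.
$$

*Proof.* *The circuit.* Let $K=\lfloor(\frac12-\frac\delta4)\log_\lambda N\rfloor$. A *chain* consists of $K$ fresh layers. Put $s_0=S/N$ and $s_k=S_z^{(k)}/N$. For $k=1,\dots,K$ in order, apply

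$$
\exp\big[-\tfrac i2(\lambda s_{k-1}+\theta_k)S_y^{(k)}\big].
$$

The circuit consists of $D$ chains, each with its own phases $\theta_k$. We choose the constants $\lambda,D$ and the phases below. Lemma 5 gives the cost bound.

In the $z$ basis, given the earlier layers, the $N$ signs in layer $k$ are independent with mean $\cos(\lambda s_{k-1}+\theta_k)$.

*Comparison with a deterministic orbit.* Define $\sigma_0=s$ and $\sigma_k=\cos(\lambda\sigma_{k-1}+\theta_k)$. Then

$$
\mathbb E|s_k-\sigma_k|\le\lambda\,\mathbb E|s_{k-1}-\sigma_{k-1}|+N^{-1/2},
$$

so $\mathbb E|s_k-\sigma_k|\le\lambda^kN^{-1/2}$.

Let $Q_s$ be the law of $DK$ independent signs whose means are the $\sigma_k$ of the $D$ chains. Generate each actual sign of a given particle, and its counterpart under $Q_s$, from the same uniform random variable. This coupling shows that the particle's record has total variation distance at most

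$$
2D\lambda^KN^{-1/2}\le2DN^{-\delta/4} \tag{2}
$$

from $Q_s$.

*Separation of orbits.* Take $s,s'\in[-1/\lambda,1/\lambda]$ with $|s-s'|>N^{-1/2+\delta}$. Let all phases be independent and uniform on $[0,2\pi]$. In one chain, let $\sigma_k$ and $\sigma_k'$ be the two orbits, and put $h_k=|\sin(\lambda(\sigma_k-\sigma_k')/2)|$. Then

$$
|\sigma_{k+1}-\sigma_{k+1}'|=2h_k|\sin\vartheta|,\qquad h_{k+1}=|\sin(\lambda h_k\sin\vartheta)|,
$$

where $\vartheta$ is uniform and independent of the earlier phases.

For all $r>0$,

$$
\mathbb E|\sin(r\sin\vartheta)|^{-1/4}\le C_0(1+r^{-1/4}),
$$

with an absolute constant $C_0\ge1$. For $r\le1$, this follows from $|\sin y|\ge2|y|/\pi$ on $[-1,1]$. For $r\ge1$, use Hölder's inequality: the density of $\sin\vartheta$ is in $L^{3/2}$, and $\int_{-1}^1|\sin ry|^{-3/4}dy$ is bounded uniformly in $r$.

Write $f_k=h_k^{-1/4}$, and let $\mathbb E_k$ denote expectation given the first $k$ phases. We have shown that

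$$
\mathbb E_kf_{k+1}\le C_0+C_0\lambda^{-1/4}f_k. \tag{3}
$$

Choose $\lambda$ so large that $C_0\lambda^{-1/4}\le\frac12$ and

$$
\big(\tfrac12-\tfrac\delta2\big)\big(\tfrac14-\log_\lambda C_0\big)\ge\tfrac14\big(\tfrac12-\delta\big).
$$

Put $K_1=\lceil(\frac12-\frac\delta2)\log_\lambda N\rceil$. Since $h_0\ge|s-s'|$, we have $f_0\le N^{(1/2-\delta)/4}$. Iterating equation (3) gives $\mathbb Ef_{K_1}\le2C_0+1$.

*Distinguishing the records.* The affinity of two laws $Q,Q'$ is $\sum_z\sqrt{Q(z)Q'(z)}$. It is multiplicative over independent coordinates. For signs with means $\sigma_k$ and $\sigma_k'$, it is a number $b_k\le1-(\sigma_k-\sigma_k')^2/8$. Thus $\mathbb E_kb_{k+1}\le1-h_k^2/4$.

Choose a constant $C_1\ge4$ such that $C_1h^2/4+h^{-1/4}/4\ge C_0+1$ for all $h\in(0,1]$. Then

$$
\mathbb E_k\big[b_{k+1}(C_1+f_{k+1})\big]\le C_1\big(1-\tfrac14h_k^2\big)+C_0+\tfrac12f_k\le\big(1-C_1^{-1}\big)(C_1+f_k).
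$$

Iterate this from $K_1$ to $K$. Since $K-K_1\ge\frac\delta4\log_\lambda N-2$, we obtain $\mathbb E\prod_{k\le K}b_k\le CN^{-c}$ for some $c>0$. With $D=\lceil4/c\rceil$, the expected affinity of $Q_s$ and $Q_{s'}$ is $O(N^{-4})$.

The operator $S/N$ has $N+1$ eigenvalues. We can therefore fix phases for which the affinities of all the separated pairs of eigenvalues sum to $O(N^{-2})$. Let $\hat s$ maximize the likelihood $Q_{s'}$ of the record over eigenvalues $s'\in[-1/\lambda,1/\lambda]$. The probability $Q_s(\hat s=s')$ is at most the affinity of $Q_s$ and $Q_{s'}$. Together with equation (2), this proves the lemma. ∎

### 3.3 Broadcasting a sum

Reading one spin component, applying a phase and undoing the reading displaces the conjugate component. Squeezing makes this displacement large enough to read.

**Lemma 7 (Fast addition).** *There is a procedure of cost at most $C\log N/(\kappa N)$, acting on fresh registers and conditioned on a non-negative integer $\nu_j$ held by each particle, with the following property. Suppose that $\nu=\sum_j\nu_j\le N^\delta$ and that at most $(\log N)^3$ inputs are nonzero. Then each particle outputs $\nu$ with probability at least $1-N^{-c}$.*

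*Proof.* Take a fresh layer and put

$$
X_N=\frac{S_x}{\sqrt{2N}},\qquad P_N=\frac{S_y}{\sqrt{2N}},\qquad\Gamma_N=\tfrac12(X_NP_N+P_NX_N).
$$

Let $G=e^r=N^{5\delta}=N^{1/6}$, $\xi_j=\nu_jN^{-3\delta}$ and $\xi=\sum_j\xi_j\le N^{-2\delta}$. Lemma 6 estimates $X_N$ or $P_N$ to precision $N^\delta$, provided its modulus is at most $\sqrt{N/2}/\lambda$. The procedure has four steps.

1. Apply $e^{-ir\Gamma_N}$.
2. Apply $\mathcal R$ for $X_N$. Each particle applies the local phase $e^{i\xi_j\hat X_j}$, where $\hat X_j$ is its estimate. Apply $\mathcal R^{-1}$.
3. Apply $e^{ir\Gamma_N}$.
4. Apply $\mathcal R$ for $P_N$, with new layers. Each particle outputs the integer nearest to $N^{-2\delta}\hat P_j$.

Lemmas 5 and 6 give the cost bound.

First replace step 2 by $e^{i\xi X_N}$. We compare the layer with a harmonic oscillator, as in the Holstein–Primakoff approximation [22]. Identify the symmetric state with $k$ flipped spins with the oscillator state $|k\rangle$. Then $X_N=(a_N+a_N^*)/\sqrt2$ and $P_N=(a_N-a_N^*)/(i\sqrt2)$, where

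$$
a_N^*|k\rangle=\sqrt{(k+1)(1-k/N)_+}\;|k+1\rangle.
$$

Let $a,X,P,\Gamma$ be the corresponding oscillator operators. Comparing coefficients gives

$$
\|(B_N-B)\psi\|\le CN^{-1}\|(a^*a+1)^2\psi\|,\qquad B\in\{X,P,\Gamma\}. \tag{4}
$$

For the oscillator, steps 1–3 produce

$$
e^{ir\Gamma}e^{i\xi X}e^{-ir\Gamma}|0\rangle=e^{iG\xi X}|0\rangle.
$$

In this state, $P$ has mean $G\xi=\nu N^{2\delta}$ and variance $1/2$. Every intermediate state is proportional to $\exp(-x^2/2\sigma^2+i\beta x)$ with $1\le\sigma\le G$ and $|\beta|\le G$. The right side of equation (4) is therefore $O(G^4/N)=O(N^{-1/3})$ throughout. By Duhamel's formula, the spin and oscillator states stay within $O(N^{-1/3}\log N)$ of each other.

Equation (4) and Chebyshev's inequality now give two facts, each with failure probability $O(N^{-c})$. After step 1, $X_N$ lies in the range covered by Lemma 6. After step 3, $|P_N-\nu N^{2\delta}|\le N^\delta$. By the second fact and Lemma 6, step 4 returns $\nu$ with probability $1-O(N^{-c})$.

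It remains to justify the replacement of step 2. Let $|x\rangle$ be an eigenvector of $X_N$ in the covered range, with the fresh layers included in the notation. Except with probability $C(\log N)^3N^{-\delta/4}$, every particle with $\nu_j\ne0$ has $|\hat X_j-x|\le N^\delta$. Hence

$$
\big\|\big(e^{i\sum_j\xi_j\hat X_j}-e^{i\xi x}\big)\mathcal R|x\rangle\big\|^2\le N^{-2\delta}+C(\log N)^3N^{-\delta/4}.
$$

The error vectors for different $x$ are orthogonal, so the same bound holds for superpositions. The comparison vector $e^{i\xi x}\mathcal R|x\rangle$ has symmetric layers, so the implementation of $\mathcal R^{-1}$ returns it to $e^{i\xi x}|x\rangle$. All later gates are unitary and do not enlarge the error. Decreasing $c$ and increasing $N_0$ absorbs the constants. ∎

Each use of Lemma 7 acts on fresh registers and leaves the basis values of older registers unchanged. A sequence of uses and local computations therefore has the statistics of a classical randomized protocol. Given the past, the outputs of a use have a law that depends only on its inputs.

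### 3.4 Fast ranking

The ranking procedure of Note 2 is too slow for large $N$. We replace it by a tree algorithm of the kind used for multiple-access channels [15].

**Lemma 8 (Ranking).** *At cost at most $C/\kappa$, the particles can be assigned the ranks $1,\dots,N$, with failure probability tending to zero as $N\to\infty$.*

*Proof.* Use uniformly random labels of $\lceil3\log_2N\rceil$ bits. They are distinct with probability at least $1-1/N$. Repeat each addition a constant number of times and take the majority, so that all particles obtain the correct sum with probability at least $1-N^{-3}$. It suffices to show that $O(N/\log N)$ additions are enough with probability $1-o(1)$.

A *bucket* of depth $k$ is the set of particles with a given $k$-bit prefix. Choose $k_0$ with $N/\log N\le2^{k_0}<2N/\log N$. By the Chernoff bound, with probability $1-o(1)$ every bucket of depth $k_0$ has at most $(\log N)^2$ members. One addition per bucket tells every particle all these sizes.

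Now proceed depth by depth. For each bucket of known size $n\ge2$, count the members whose next bit is zero. This count fits in a field of $\lceil\log_2(n+1)\rceil=O(\log\log N)$ binary digits. Pack the fields into words of $\lfloor\delta\log_2N\rfloor$ digits. Each counted particle inputs the power of two at the start of its field, so one addition reveals a whole word. At most $(\log N)^3$ inputs are nonzero. At each depth, all words but the last are at least half full.

We claim that the total length of the fields is $O(N)$. At a depth with $2^k\le N$, concavity bounds the length by $2^{k+1}\log_2(1+N2^{-k})$. These bounds sum to $O(N)$.

For the remaining depths, use $\lceil\log_2(n+1)\rceil\le2\binom n2$. Their total length is at most $2\sum_{i<j}Y_{ij}$, where $Y_{ij}$ counts the depths with $2^k>N$ at which particles $i$ and $j$ share a bucket. Each $Y_{ij}$ is a function of the bitwise sum of two labels, so these variables are pairwise independent. Also $\mathbb EY_{ij}\le\mathbb EY_{ij}^2=O(1/N)$. By Chebyshev's inequality, their sum is $O(N)$ with probability $1-O(1/N)$.

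The number of additions is thus $O(N/\log N)$. The revealed sizes tell each particle how many labels precede its own. ∎

### 3.5 Proof of Theorem 2(a)

Approximate the initial state by a unit vector in $\mathcal K_0^{\otimes N}$, with $\mathcal K_0$ finite-dimensional. Keep $\mathcal K_0$ as an idle register.

Next assign ranks. Use Lemma 8 if $N$ exceeds a threshold depending only on $\epsilon$. Otherwise use the procedure of Section 2.2, with $L$ depending only on $\epsilon$. The cost is at most $C_\epsilon/\kappa$, and the error so far can be kept below $\epsilon/2$.

The particle of rank 1 locally prepares $\sum_y\sqrt{\rho(y)}\,|y\rangle$, where $\rho$ is the target. It must now send $y_j$ to the particle of rank $j$. If $N\le N_0$, controlled-NOT gates do this at cost $C\log q/\kappa$.

If $N>N_0$, use an alphabet of size $\alpha=\lfloor N^\delta\rfloor\ge16$ and words of length

$$
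\ell=\Big\lceil\frac{4N\log q}{\log\alpha}+\log_2\frac{4N}\epsilon\Big\rceil.
$$

A Hamming ball of radius $\ell/2$ contains at most $2^\ell\alpha^{\ell/2}$ words. A maximal code with all distances greater than $\ell/2$ therefore has at least $\alpha^{\ell/4}\ge q^N$ words.

The particle of rank 1 sends the codeword for $y$ through $\ell$ uses of Lemma 7, with all other inputs zero. Given $y$, the symbol errors of any one receiver are independent, and each has probability at most $N^{-c}\le2^{-8}$. Nearest-codeword decoding then fails with probability at most $2^\ell(2^{-8})^{\ell/4}=2^{-\ell}$. So all particles recover $y$, except with probability at most $\epsilon/4$. The cost is

$$
\ell\cdot\frac{C\log N}{\kappa N}\le\frac{C'\log q+C_\epsilon}\kappa.
$$

Finally, map the register basis of one particle to orthonormal functions in $\mathfrak h$, sending each basis state with rank $j$ and decoded value $y_j$ to a function supported in $C_{j,y_j}$. This is possible because each $L^2(C_{j,a})$ is infinite-dimensional, and it is free by Lemma 2. The position measurement now has the required law. Letting $\kappa\uparrow\operatorname{osc}w$ completes the proof. ∎

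## Supplementary Note 4. Lower bound on the sampling time

This note proves Theorem 2(b), whose hypotheses we assume. Consider controls of duration at most $T$, and put

$$
E=N\exp(N\|w\|_AT)\ge2.
$$

Let $u(t)$ be the one-body propagator of $-\Delta+V_0+V$, and write $\Psi(t)=u(t)^{\otimes N}\Phi(t)$. Then

$$
i\partial_t\Phi=\sum_{i<j}w_t^{(ij)}\Phi,\qquad w_t=\int v_{t,\xi}\otimes v_{t,\xi}^*\,\mu(d\xi),\qquad v_{t,\xi}=u(t)^*e^{i\xi\cdot x}u(t). \tag{5}
$$

**Lemma 9 (Few occupied orbitals).** *For every time $t\le T$ during the evolution and every integer $D\ge1$, there is a projection $\Pi_t$ on $\mathfrak h$ of rank at most $D$ with $\|(1-\Pi_t^{\otimes N})\Phi(t)\|^2\le NE^2/D$.*

*Proof.* Let $\|\Phi\|_1$ be the sum of the Schmidt coefficients between the first particle and the rest. It is a norm, invariant under unitaries on either side, and $\|\Phi(0)\|_1\le\sqrt N$.

Pass to the interaction picture of the pairs that do not contain the first particle. This does not change $\|\Phi\|_1$. The remaining generator is an integral of tensor products of unitaries, with total weight $(N-1)\|w\|_A$. Its Dyson series gives

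$$
\|\Phi(t)\|_1\le\sqrt N\,e^{(N-1)\|w\|_At}\le E.
$$

The squares of the Schmidt coefficients beyond the $D$ largest thus sum to at most $E^2/D$. Let $\Pi_t$ project onto the $D$ leading orbitals. By exchange symmetry, the same bound holds for every particle. Summing over the particles proves the claim. ∎

**Lemma 10 (Few output laws).** *The controls of duration at most $T$ can be divided into at most $\exp(q^{3/2}E^C)$ classes, such that output laws in one class differ by at most $1/20$ in total variation.*

*Proof.* Divide the duration into $n=\lceil5000E^2\rceil$ equal steps, and put $\eta=E/n$. Let $\Phi_k$ be the state after $k$ steps. Apply Lemma 9 at these times with $D=\lceil NE^2/\eta^2\rceil$. The resulting orbitals and the initial orbitals lie in a space of dimension $M\le E^C$, where $M$ can be taken independent of the control.

Let $\Pi$ project onto this space, and put $\Pi_N=\Pi^{\otimes N}$. Then $\|(1-\Pi_N)\Phi_k\|\le\eta$ for every $k$. Identify the space with $\mathbb C^M$ so that $\Phi_0$ is the same vector for all controls.

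Let $b_k$ be the integral of $w_t$ over step $k$, compressed to $\mathbb C^M\otimes\mathbb C^M$. Put $B_k=\sum_{i<j}b_k^{(ij)}$. The norm of the generator in equation (5) has integral at most $\eta$ over each step. Hence $\|B_k\|\le\eta$ and

$$
\|\Pi_N\Phi_k-(1-iB_k)\Pi_N\Phi_{k-1}\|\le2\eta^2.
$$

Because $B_k$ is self-adjoint, $\prod_k\|1-iB_k\|\le(1+\eta^2)^{n/2}\le2$. The vector $\tilde\Phi=(1-iB_n)\cdots(1-iB_1)\Phi_0$ therefore satisfies

$$
\|\Phi_n-\tilde\Phi\|\le4n\eta^2+\eta\le10^{-3}.
$$

Let $\Omega$ run over the $Nq$ detector cells and the complement of their union. With $u$ the final one-body propagator, set $F_\Omega=(\Pi u^*1_\Omega u\Pi)^{1/2}$. The map $Jf=(F_\Omega f)_\Omega$ is an isometry on $\mathbb C^M$. The detection weights of $u^{\otimes N}\tilde\Phi$ are the squared norms of fixed orthogonal components of $J^{\otimes N}\tilde\Phi$.

This last vector is determined by the matrices $b_k$ and $F_\Omega$. Together they have $nM^4+(Nq+1)M^2\le qE^C$ entries, each of modulus at most one. If the entries for two controls agree within $\zeta$, telescoping shows that the two vectors differ by at most

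$$
2nN^2M^2\zeta+2N(Nq+1)M\zeta.
$$

This is below $10^{-3}$ for $\zeta=(Eq)^{-C}$ with $C$ large. The two output laws then differ by less than $1/20$. Classify the controls by rounding every entry to accuracy $\zeta/2$. The logarithm of the number of classes is at most $CqE^C\log(Eq)\le q^{3/2}E^{C'}$. ∎

*Proof of Theorem 2(b).* Form $m=\lfloor q^N/2\rfloor$ disjoint pairs of outcomes. A binary word of length $m$ selects one outcome from each pair and defines the uniform law on the selected outcomes. The total variation distance between two such laws is the relative Hamming distance between the words.

By Hoeffding's inequality, a Hamming ball of radius $m/4$ contains a fraction at most $e^{-m/8}$ of all words. There are therefore at least $e^{m/8}\ge\exp(q^N/24)$ targets with pairwise distances greater than $1/4$.

Suppose that all of them are reproduced within $\epsilon\le1/10$ in time at most $T$. Since $2\epsilon+1/20\le1/4$, their controls lie in different classes of Lemma 10. Thus $q^N/24\le q^{3/2}E^C$. Since $N\ge2$, this gives $q^{N/4}\le E^{C'}$. Taking logarithms,

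$$
\|w\|_AT\ge\frac{\log q}{4C'}-\frac{\log N}N.
$$

Finally, $N\le\log_2(q^N)$. Once $q^N$ exceeds an absolute constant, $\log N\le\log(q^N)/(8C')$, and so $\|w\|_AT\ge\log q/(8C')$. ∎
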